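# Proving Convergence of Restricted Discrete Optimal Transport Without Subsequences

Claude

*Autonomous unpublished manuscript*

## Abstract

*Chen, Li and Lu showed that entropic optimal transport (OT) between finitely supported probability measures can be restricted to any subset containing the support of the maximum-entropy optimal plan, and still converges to that plan as the regularization vanishes. The usual argument extracts a subsequence and takes two limits along it. First, we give a shorter proof, in which these steps are replaced by minimizing the cost over one compact set. Second, we show that an exchange of mass along a cycle can replace this compactness step as well. Finally, under the same support condition, the exchange yields an exponential error bound that holds for every regularization parameter, with constants independent of the marginals.*

## 1. Introduction

Entropy has served as a regularizer for transport problems since Schrödinger's work of 1931, and it underlies the Sinkhorn solvers used in imaging today. To save memory, Chen, Li and Lu [3] solve the regularized problem on a subset of the index pairs. Their main result, Theorem 1 of [3], states that the solution and the value have the correct limits when the subset contains the support of the maximum-entropy optimal plan.

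Several arguments are known for limits of this kind. Cominetti and San Martín [4] obtained exponential convergence for linear programs, but their analysis is asymptotic. Weed [10] gave explicit constants by decomposing the solution into vertices. His estimates concern the cost and the distance to the optimal face, so they do not identify the limit. Müller, Çaycı and Montúfar [7] improved the exponent and also treated non-unique optimizers, using a gradient flow. The simplest proof we know is that of Peyré and Cuturi [8, Proposition 4.1], which carries over directly to a subset. It extracts a convergent subsequence, takes one limit to show optimality, takes another to show maximality of the entropy, and returns to the whole family. We use it as our benchmark. The proof of [3] is not in their main text, and we have not seen it.

Our starting point is to interchange cost and entropy. The limit is defined as the plan of largest entropy among the cheapest plans. It is also the only cheapest plan among those of at least its own entropy. Every regularized solution lies in this second set, so a single minimization problem, independent of the regularization, decides the limit.

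We make two contributions. Firstly, this observation proves all of Theorem 1 of [3] in a few lines. Secondly, under the same hypothesis, a cycle exchange gives another proof with explicit error bounds. The first proof is the one we offer as simpler. The benchmark is already short, so the saving is modest. The second proof is longer and proves more.

Both proofs use old devices. Trapping regularized solutions in one compact level set of the regularizer is Tikhonov's idea [9], and the first proof is an adaptation of it. Cycle decomposition is standard for network flows [1]. Exchanging a sign-compatible piece between two minimizers is the method of the proximity theorems in [5, 6]. We have not found the marginal-independent bounds of Theorem 2 in the literature.

Section 2 fixes the setting and Section 3 gives the short proof. Section 4 develops the exchange, Section 5 compares the arguments, and Section 6 concludes.

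## 2. Discrete Optimal Transport on a Subset

**Notations.** We write $[n]=\{1,\dots,n\}$. For $n\times m$ matrices, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken entrywise, and $\operatorname{spt}A$ is the set of positions where $A$ is nonzero. We put $R=\log(nm)$.

### 2.1. Optimal Plans and Entropy

Fix probability vectors $\mu\in\mathbb R^n$ and $\nu\in\mathbb R^m$, which may have zero entries, and a cost matrix $c\in\mathbb R^{n\times m}$. The *plans* are the non-negative matrices with row sums $\mu$ and column sums $\nu$. They form a nonempty compact convex set $\Pi$. A plan is *optimal* if its cost equals

$$L=\min_{\pi\in\Pi}\langle c,\pi\rangle .$$

**Definition 1 (Entropy).** *Let $h(s)=s-s\log s$ for $s>0$ and $h(0)=0$. The entropy of a plan is $H(\pi)=\sum_{i,j}h(\pi_{ij})$.*

The function $H$ is continuous and strictly concave. Since $H-1$ is the Shannon entropy of a probability vector with $nm$ entries, we have $1\le H\le 1+R$ on $\Pi$. The optimal plans form a nonempty compact convex set, so $H$ has a unique maximizer $\pi^*$ among them. In other words,

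$$\pi\ \text{optimal and}\ \pi\ne\pi^*\quad\Longrightarrow\quad H(\pi)<H(\pi^*). \tag{1}$$

### 2.2. Restricted Regularization

**Definition 2 (Restricted Problem [3]).** *For $\mathcal N\subset[n]\times[m]$, let $\Pi^{\mathcal N}$ be the set of plans that vanish outside $\mathcal N$. For $\varepsilon>0$, the restricted problem is*

$$\min_{\pi\in\Pi^{\mathcal N}}E_\varepsilon(\pi),\qquad E_\varepsilon(\pi)=\langle c,\pi\rangle-\varepsilon H(\pi). \tag{2}$$

**Remark 1.** The objective $E^{\mathcal N}_\varepsilon$ of [3] sums over $\mathcal N$ only, and it agrees with $E_\varepsilon$ on $\Pi^{\mathcal N}$. Parts (i) and (iii) of their theorem print $\Pi(\mu,\nu)$ under the minimum. We read this as $\Pi^{\mathcal N}$, as in their problem (7). Otherwise mass could be moved outside $\mathcal N$ free of charge, and (iii) would fail.

## 3. Convergence from a Single Compact Set

**Theorem 1 ([3, Theorem 1]).** *Assume $\operatorname{spt}\pi^*\subset\mathcal N$. Then:*

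*(i) Problem (2) is feasible and has a unique solution $\hat\pi(\varepsilon)$ for every $\varepsilon>0$.*

*(ii) $\hat\pi(\varepsilon)\to\pi^*$ entrywise as $\varepsilon\to0$.*

*(iii) The minimum in (2) tends to $L$ as $\varepsilon\to0$.*

**Proof.** (i) The compact convex set $\Pi^{\mathcal N}$ contains $\pi^*$, and $E_\varepsilon$ is continuous and strictly convex.

(ii) Write $x=\hat\pi(\varepsilon)$. The inequality $E_\varepsilon(x)\le E_\varepsilon(\pi^*)$ gives

$$0\le\langle c,x\rangle-L\le\varepsilon\big(H(x)-H(\pi^*)\big)\le\varepsilon R. \tag{3}$$

Fix $\delta>0$. By (1), the compact set

$$B=\{\pi\in\Pi:\ H(\pi)\ge H(\pi^*),\ \|\pi-\pi^*\|_\infty\ge\delta\}$$

contains no optimal plan. So there is $g>0$ such that every plan in $B$ costs at least $L+g$. If $\varepsilon R<g$, then (3) shows that $x\notin B$ although $H(x)\ge H(\pi^*)$. Hence $\|x-\pi^*\|_\infty<\delta$.

(iii) We have $L-\varepsilon(1+R)\le E_\varepsilon(x)\le E_\varepsilon(\pi^*)\le L$. ∎

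**Remark 2.** The number $g$ does not depend on $\mathcal N$. The subset may therefore change with $\varepsilon$, as long as it contains $\operatorname{spt}\pi^*$.

## 4. Estimate the Error by Cycle Exchange

Section 3 gives no rate, because $g$ is not explicit. We now replace it by a minimum over finitely many cycles. From Section 3 we use only part (i) and inequality (3).

**Definition 3 (Cycle).** *Take $k\ge2$ distinct rows $i_1,\dots,i_k$ and $k$ distinct columns $j_1,\dots,j_k$, and put $i_{k+1}=i_1$. The matrix $\gamma$ with $+1$ at each $(i_r,j_r)$, $-1$ at each $(i_{r+1},j_r)$ and $0$ elsewhere is a cycle of order $k(\gamma)=k$.*

**Definition 4 (Cycle Gaps).** *Let*

$$\Delta=\min_\gamma\,\langle c,\gamma\rangle,\qquad \kappa=\min_\gamma\frac{\langle c,\gamma\rangle}{k(\gamma)},$$

*where $\gamma$ runs over the cycles with $\operatorname{spt}\gamma\subset\mathcal N$ and $\langle c,\gamma\rangle>0$. If there is no such cycle, put $\Delta=\kappa=+\infty$.*

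Both gaps are positive, and they depend only on $c$ and $\mathcal N$.

**Theorem 2.** *Assume $\operatorname{spt}\pi^*\subset\mathcal N$. For every $\varepsilon>0$,*

$$\|\hat\pi(\varepsilon)-\pi^*\|_\infty\le\frac{\varepsilon\log(nm)}{\Delta}, \tag{4}$$

$$\|\hat\pi(\varepsilon)-\pi^*\|_1\le 2|\mathcal N|\,e^{-\kappa/\varepsilon}. \tag{5}$$

*When the gaps are infinite, both right-hand sides are read as $0$.*

Either bound implies Theorem 1 (ii). We need the following form of flow decomposition [1], which is proved in Appendix A.

**Lemma 1.** *A matrix $z$ with zero row and column sums is a sum of at most $|\operatorname{spt}z|$ terms $t_l\gamma_l$. Here $t_l>0$, each $\gamma_l$ is a cycle, and each nonzero entry of $\gamma_l$ has the sign of the corresponding entry of $z$.*

**Proof of (4).** Write $x=\hat\pi(\varepsilon)$ and $y=\pi^*$, and decompose $x-y=\sum_l t_l\gamma_l$ by Lemma 1. The cycles are supported in $\mathcal N$. We claim that each has positive cost.

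Let $d=t_l\gamma_l$. There is no cancellation in the sum, so $x-d$ and $y+d$ lie entrywise between $x$ and $y$. They have the correct row and column sums, hence both belong to $\Pi^{\mathcal N}$. Their sum is $x+y$, so concavity of $h$, applied entry by entry, gives

$$H(x-d)+H(y+d)\ge H(x)+H(y). \tag{6}$$

Suppose $\langle c,d\rangle\le0$. Then $y+d$ is optimal, so $\langle c,d\rangle=0$, and $H(y+d)<H(y)$ by (1). By (6), the plan $x-d$ has more entropy than $x$ at the same cost. This contradicts the minimality of $x$ and proves the claim.

If the gaps are infinite, the sum must be empty and $x=y$. Otherwise the claim and (3) give

$$\Delta\|x-y\|_\infty\le\Delta\sum_l t_l\le\langle c,x-y\rangle\le\varepsilon R. \qquad ∎$$

Bound (5) comes from estimating each weight $t_l$ separately (see Appendix B).

## 5. Comparison and Examples

### 5.1. Steps Used by Each Proof

The three arguments in Table 1 share the existence and uniqueness of the minimizers and the standard inequality (3). The table lists what each needs in addition to prove Theorem 1 (ii).

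**Table 1.** Additional steps in the proof of convergence.

| Proof | Additional steps | Rate |
|---|---|---|
| Peyré and Cuturi [8] | Extract a subsequence; take a limit for the cost; take a limit for the entropy; return to the whole family | None |
| Section 3 | Minimize the cost over $B$ | None |
| Section 4 | Decompose into cycles; exchange one cycle | Explicit |

Section 3 still rests on compactness, but only through the extreme value theorem, which is already needed to define $L$ and $\pi^*$. Section 4 uses compactness only for the existence of the minimizers.

### 5.2. Size of the Constants

Let $n=m=2$, $\mathcal N=[2]\times[2]$, $c_{11}=c_{22}=0$ and $c_{12}=c_{21}=a>0$, so that $\kappa=a$. For uniform marginals, both off-diagonal entries of $\hat\pi(\varepsilon)$ equal $1/(2+2e^{a/\varepsilon})$. Therefore

$$\|\hat\pi(\varepsilon)-\pi^*\|_1=\frac{2}{1+e^{a/\varepsilon}}\ge e^{-\kappa/\varepsilon},$$

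and the exponent in (5) cannot be increased in general. For $\mu=\nu=(1-p,p)$ with $0<p\le1/2$, the vertex gap used in [10] is $2ap$. It vanishes as $p\to0$, while $\kappa$ stays equal to $a$.

For particular marginals, the exponent of [7] can be larger than $\kappa$. The advantage of (5) is that one bound covers every $\varepsilon$ and all marginals satisfying the support condition. Integer costs give $\Delta\ge1$ and $\kappa\ge1/\min(n,m)$, but for general real costs the gaps can be arbitrarily small.

## 6. Conclusion

We reproved the convergence theorem of [3] under its original support condition, by minimizing the cost over one compact set. Under the same condition, a cycle exchange gave linear and exponential bounds on the distance to the maximum-entropy optimal plan. These results concern exact solutions of the restricted problem. They do not address the Sinkhorn iteration counts or the running times in [3].

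## Appendix

### A. Proof of Lemma 1

We use induction on $|\operatorname{spt}z|$. For $z=0$, take the empty sum. Otherwise, draw an arc from row $i$ to column $j$ when $z_{ij}>0$, and from column $j$ to row $i$ when $z_{ij}<0$. The row and column sums vanish, so every vertex with an incoming arc has an outgoing arc. Following arcs until a vertex repeats produces a simple directed cycle. It has at least four arcs, since no entry has both signs. It therefore defines a cycle $\gamma$ whose signs agree with those of $z$.

Let $t$ be the least value of $|z_{ij}|$ on $\operatorname{spt}\gamma$. The matrix $z-t\gamma$ has zero row and column sums and a smaller support, and its nonzero entries have the same signs as in $z$. Apply the induction hypothesis to it. ∎

### B. Proof of (5)

Keep the notation of the proof of (4). The case $x=y$ is immediate. Otherwise, fix one term $t\gamma$ of the decomposition and let $k=k(\gamma)$. We showed that $x-t\gamma\in\Pi^{\mathcal N}$ and $\langle c,\gamma\rangle>0$, so $\langle c,\gamma\rangle\ge k\kappa$.

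The function $f(s)=E_\varepsilon(x-s\gamma)$ is convex on $[0,t]$ and smallest at $s=0$, hence non-decreasing. Where $\gamma_{ij}=1$ we have $x_{ij}\ge y_{ij}+t\ge t$. So for $0<s<t$, all entries of $x-s\gamma$ on $\operatorname{spt}\gamma$ are positive. Since $h'=-\log$,

$$0\le f'(s)=-\langle c,\gamma\rangle-\varepsilon\sum_{(i,j)\in\operatorname{spt}\gamma}\gamma_{ij}\log(x_{ij}-s\gamma_{ij}).$$

Exponentiating gives a one-sided form of the cyclical invariance studied in [2]:

$$(t-s)^k\le\prod_{\gamma_{ij}=1}(x_{ij}-s)\le e^{-k\kappa/\varepsilon}\prod_{\gamma_{ij}=-1}(x_{ij}+s).$$

The $k$ factors in the last product are distinct entries of the plan $x-s\gamma$, so their sum is at most $1$. By the arithmetic–geometric mean inequality, their product is at most $k^{-k}$. Thus $k(t-s)\le e^{-\kappa/\varepsilon}$ for every $s\in(0,t)$, and

$$\|t\gamma\|_1=2kt\le2e^{-\kappa/\varepsilon}.$$

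Summing over the at most $|\mathcal N|$ terms of the decomposition proves (5). ∎
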